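\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Heterogeneity as shared frailty: order statistics of independent random variables following the proportional odds model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneity and dependence are usually studied as separate sources of variability in order statistics. We show that in the proportional odds (PO) model the first can be replaced exactly by the second. Every order statistic of an independent heterogeneous PO sample is distributed as the same order statistic of a homogeneous PO sample with a shared random odds ratio, or frailty, lying between the smallest and the largest parameter. This frailty is distributed as a Cholesky pivot of a random matrix, and its logarithm has a log-concave law. Conversely, among smooth increasing one-parameter models with a common support, such a representation at two ranks, or at one intermediate rank, forces the PO model. The median alone needs an additional range condition. For PO samples coupled by an Archimedean survival copula with a completely monotone generator, the minimum has the representation for all sample sizes only under independence and in one further family. Only independence gives it at all ranks.
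\end{abstract}

\section{Introduction}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of random variables (r.v.'s) $X_1,\dots,X_n$. If the $X_i$ are component lifetimes, then $X_{k:n}$ is the lifetime of a system that works while at least $m=n-k+1$ components work. We keep this meaning of $m$ throughout. For heterogeneous components, it is common to compare $X_{k:n}$ with its homogeneous counterpart in a variability order. For r.v.'s $X$ and $Y$ with continuous distribution functions $F$ and $G$, one writes \citep{shaked}
\begin{enumerate}[label=(\roman*)]
\item $X\le_{disp}Y$ (dispersive order) if $G^{-1}(u)-F^{-1}(u)$ increases on $(0,1)$;
\item $X\le_\star Y$ (star order, for positive r.v.'s) if $G^{-1}(u)/F^{-1}(u)$ increases on $(0,1)$.
\end{enumerate}

The proportional odds (PO) model \citep{benn,mo} with baseline $F$ consists of the survival functions
\begin{equation}\label{po}
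\bar F_\alpha(x)=\frac{\alpha t}{1+\alpha t},\qquad t=\frac{\bar F(x)}{F(x)},\quad\alpha>0,
\end{equation}
where $\bar F=1-F$. We always take $F$ continuous. For $\bal=(\alpha_1,\dots,\alpha_n)$, the notation $X\sim PO(\bar F,\bal,\varphi)$ means that $X_i$ has survival function $\bar F_{\alpha_i}$ and that the survival copula is the Archimedean copula $\varphi(\sum_i\varphi^{-1}(u_i))$. We drop $\varphi$ from the notation when the $X_i$ are independent.

\citet{panja} compared the extremes of such samples in the dispersive and star orders. Their theorems are of two kinds. In the first, the copula is fixed and the odds ratios are made unequal. In the second, the odds ratios are equal and the dependence is changed. We ask whether these two effects can be told apart at all. \emph{Can the effect of heterogeneity on an order statistic be reproduced exactly by making a homogeneous sample dependent?} We consider dependence created by a shared random parameter.

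\begin{definition}\label{def}\normalfont
Let $X_1,\dots,X_n$ follow a one-parameter model with parameters $\theta_1,\dots,\theta_n$. Let $\bar G_{k:n}(\cdot\,;\theta)$ be the survival function of the $k$th order statistic when all parameters are set equal to $\theta$ and the copula is unchanged. We say that $X_{k:n}$ has a \emph{frailty representation} if there is a r.v.\ $A$ with values in $[\min_i\theta_i,\max_i\theta_i]$ such that
\[
P(X_{k:n}>x)=E\,\bar G_{k:n}(x;A)\qquad\text{for all }x.
\]
\end{definition}

Earlier comparisons for heterogeneous samples give inequalities. For the PO model, \citet{kundu} treated series and parallel systems, and \citet{arab} obtained the usual stochastic order for general ranks under Archimedean copulas. For exponential samples, \citet{yu} proved the star order at every rank.

Some related identities are also known. \citet{guil} expressed the law of a heterogeneous order statistic through homogeneous ones, but with signed weights and with parent distributions that generally lie outside the model. For the two extremes of an independent PO sample, our representation amounts to a classical formula for Dirichlet averages \citep{carlson,cr}. Order statistics of \emph{homogeneous} logistic samples of different sizes differ by independent exponential shifts, and this characterizes the logistic law \citep{gm,hulin}. Example~\ref{ex2} recovers such an identity as a limit. \citet{bg} gave mixture representations of a different type for noncentral logistic laws. We know of no earlier frailty representation at intermediate ranks, and of no characterization based on one.

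Section 2 shows that every order statistic of an independent PO sample has a frailty representation, and describes the frailty. Section 3 proves a converse among smooth one-parameter models. Section 4 determines the completely monotone generators for which the representation holds for all sample sizes. Section 5 gives examples and Section 6 concludes.

\section{The frailty representation of order statistics of independent samples following the PO model}

Let $B(p)=\sum_{j\ge m}\binom njp^j(1-p)^{n-j}$. Then $\bar G_{k:n}(x;\alpha)=B(\bar F_\alpha(x))$ and
\[
B'(p)=n\binom{n-1}{m-1}p^{n-k}(1-p)^{k-1}.
\]
Let $(D_1,\dots,D_n)$ be uniform on the simplex $\{d_i\ge0,\ \sum_id_i=1\}$. Put
\[
L=\sum_{i=1}^n\alpha_iD_i,\qquad c_i=\alpha_i\,e_{m-1}(\bal^{(i)})\Big/\binom{n-1}{m-1},
\]
where $e_j$ is the $j$th elementary symmetric polynomial and $\bal^{(i)}$ is $\bal$ without its $i$th entry. The following theorem answers our question for every rank.

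\begin{thm}\label{rep}
Suppose $X\sim PO(\bar F,\bal)$ and $1\le k\le n$. The formula
\begin{equation}\label{law}
E\,g(A_k)=E\Big[g(L)\,L^{-m}\sum_{i=1}^nc_iD_i\Big]\qquad(g\text{ bounded and measurable})
\end{equation}
defines a probability law on $[\min_i\alpha_i,\max_i\alpha_i]$, which does not depend on $F$. It is the only law on $(0,\infty)$ for which
\begin{equation}\label{mix}
P(X_{k:n}>x)=E\,\bar G_{k:n}(x;A_k)\qquad\text{for all }x.
\end{equation}
If the $\alpha_i$ are not all equal, then $A_1,\dots,A_n$ have pairwise different laws.
\end{thm}
\textbf{Proof:} With $t$ as in (\ref{po}), $P(X_{k:n}>x)$ is the probability $R(t)$ that at least $m$ of $n$ independent events with probabilities $p_i=\alpha_it/(1+\alpha_it)$ occur. Its partial derivative in $p_i$ is the probability that exactly $m-1$ of the other events occur, namely $t^{m-1}e_{m-1}(\bal^{(i)})/\prod_{j\ne i}(1+\alpha_jt)$. Since $dp_i/dt=\alpha_i/(1+\alpha_it)^2$,
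\[
R'(t)=\binom{n-1}{m-1}t^{m-1}\sum_{i=1}^n\frac{c_i}{(1+\alpha_it)\prod_{j=1}^n(1+\alpha_jt)}.
\]
The Dirichlet average formula \citep{carlson}, also known as Feynman's formula, states that $\prod_jz_j^{-1}=E(\sum_jD_jz_j)^{-n}$ for positive $z_j$. Differentiation in $z_i$ gives
\[
z_i^{-1}\prod_jz_j^{-1}=nE\Big[D_i\Big(\sum_jD_jz_j\Big)^{-n-1}\Big].
\]
Taking $z_j=1+\alpha_jt$, we obtain
\[
R'(t)=n\binom{n-1}{m-1}t^{m-1}E\Big[(1+Lt)^{-n-1}\sum_ic_iD_i\Big].
\]
Let $K(t)=B(t/(1+t))$, so that $\bar G_{k:n}(x;\alpha)=K(\alpha t)$. Then
\[
\frac{d}{dt}K(\alpha t)=n\binom{n-1}{m-1}\alpha^mt^{m-1}(1+\alpha t)^{-n-1}.
\]
As $R(0)=K(0)=0$, integration gives $R(t)=E[K(Lt)L^{-m}\sum_ic_iD_i]$. Letting $t\to\infty$ shows that the positive measure in (\ref{law}) has mass one. This proves (\ref{mix}).

For uniqueness, note that $t$ takes every value in $(0,\infty)$ as $x$ varies. Also, $K$ is the distribution function of a r.v.\ $T$ with
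\[
E\,T^{is}=\frac{\Gamma(m+is)\Gamma(k-is)}{\Gamma(m)\Gamma(k)}\ne0,\qquad s\in\mathbb R.
\]
If $A$ satisfies (\ref{mix}) and is independent of $T$, then $T/A$ has distribution function $R$. This determines the characteristic function of $\log A$.

Finally, let the $\alpha_i$ be not all equal, with $\alpha_n$ the largest. On the event $L>\alpha_n-\epsilon$, every $D_i$ with $\alpha_i<\alpha_n$ is $O(\epsilon)$. Hence
\[
\lim_{\epsilon\downarrow0}\frac{P(A_k>\alpha_n-\epsilon)}{P(L>\alpha_n-\epsilon)}=\frac{c_n}{\alpha_n^m}.
\]
The limit is the expected product of $m-1$ numbers drawn without replacement from $\alpha_1/\alpha_n,\dots,\alpha_{n-1}/\alpha_n$. These numbers lie in $(0,1]$ and are not all $1$, so the limit is strictly decreasing in $m$.\hfill$\Box$

\begin{remark}\normalfont
The lifetime distribution of one $m$-out-of-$n$ system therefore cannot distinguish unequal independent PO components from identical components in a suitable common random environment. This is so even when the baseline is known. Two systems of different ranks do distinguish them, because no single environment fits both.
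\end{remark}

The next theorem constructs all $n$ frailties from one random matrix. Let $U$ be a Haar-distributed $n\times n$ unitary matrix. Let $\Delta_j$ be the $j$th leading principal minor of $U\diag(\bal)U^*$, with $\Delta_0=1$. The ratios $\Delta_j/\Delta_{j-1}$ are the Cholesky pivots of this matrix.

\begin{thm}\label{pivot}
For every $k$, $A_k\eqd\Delta_m/\Delta_{m-1}$. If the $\alpha_i$ are not all equal, then $\log A_k$ has a log-concave density.
\end{thm}
\textbf{Proof:} Log-concave laws are preserved by affine maps and weak limits, and a nondegenerate log-concave law on $\mathbb R$ has a log-concave density \citep[Chapter 2]{dj}. By (\ref{law}), $A_k$ is nondegenerate unless all $\alpha_i$ coincide. Both laws in the statement depend continuously on $\bal$. We may therefore assume that the $\alpha_i$ are distinct.

For a vector $z$ of distinct reals, let $GT(z)$ be the Gelfand--Tsetlin polytope. It consists of the arrays $(\lambda_i^j)_{1\le i\le j\le n-1}$ with $\lambda_i^{j+1}\le\lambda_i^j\le\lambda_{i+1}^{j+1}$, where $\lambda^n$ is $z$ in increasing order. We use the following known fact \citep{bary}: the eigenvalues $\lambda_i^j$ of the leading $j\times j$ blocks of $U\diag(z)U^*$ are jointly uniform on $GT(z)$.

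Take $z=\bal$ and put $\xi_i^j=\log\lambda_i^j$. The array $\xi$ ranges over $GT(\log\bal)$, and
\[
W_j=\sum_i\xi_i^j-\sum_i\xi_i^{j-1}=\log(\Delta_j/\Delta_{j-1})
\]
is an affine function of $\xi$. By a change of variables, the density of $\xi$ is proportional to
\begin{equation}\label{tilt}
\exp\Big(\sum_{j<n}\sum_i\xi_i^j\Big)=\exp\Big(\sum_{j=1}^n(n-j)W_j\Big).
\end{equation}
This is a log-concave density on a convex set, so $W_m$ has a log-concave law.

Now give $\xi$ the uniform law on $GT(\log\bal)$ instead. By the same fact, $(W_1,\dots,W_n)$ is then distributed as the diagonal of $U\diag(\log\bal)U^*$, and so is exchangeable. (This link between pivots and diagonals is classical; see \citealp{duis}.) Replacing $(W_1,\dots,W_m)$ by $(W_2,\dots,W_m,W_1)$ multiplies (\ref{tilt}) by $\exp(W_1+\dots+W_m-mW_1)$. Returning to the law (\ref{tilt}), we get
\begin{equation}\label{swap}
E\,g(\Delta_m/\Delta_{m-1})=E\big[g(\Delta_1)\,\Delta_1^{-m}\Delta_m\big].
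\end{equation}
The vector with entries $D_i=|U_{1i}|^2$ is uniform on the simplex, and $\Delta_1=L$. It remains to show that the conditional mean of $\Delta_m$, given the first row of $U$, is $\sum_ic_iD_i$.

Write $U_{J,I}$ for the submatrix with rows $J$ and columns $I$, and let $|I|=m$. By the Cauchy--Binet formula, the sum of $|\det U_{J,I}|^2$ over all $J$ of size $m$ is $1$. The sum over those $J$ that omit $1$ is
\[
\det\big(\mathrm{Id}-U_{\{1\},I}^*U_{\{1\},I}\big)=1-\sum_{i\in I}D_i.
\]
Given the first row, the other rows are exchangeable. So each of the $\binom{n-1}{m-1}$ terms with $1\in J$ has conditional mean $\sum_{i\in I}D_i/\binom{n-1}{m-1}$. Inserting this in
\[
\Delta_m=\sum_{|I|=m}|\det U_{\{1,\dots,m\},I}|^2\prod_{i\in I}\alpha_i
\]
gives the required conditional mean. Thus (\ref{swap}) coincides with (\ref{law}).\hfill$\Box$

\medskip
The following corollary states the two theorems on the log-odds scale. There heterogeneity adds independent noise, which is stronger than increasing the dispersion. It also never destroys log-concavity, however far apart the odds ratios are.

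\begin{coro}\label{cor}
Suppose $X\sim PO(\bar F,\bal)$ and $Y\sim PO(\bar F,\alpha\mathbf 1)$, and let $\Lambda=\log(F/\bar F)$. For every $k$ and every $\alpha>0$:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda(X_{k:n})\eqd\Lambda(Y_{k:n})+\log(A_k/\alpha)$, with $A_k$ independent of $Y$;
\item $\Lambda(X_{k:n})$ has a log-concave density;
\item $\Lambda(Y_{k:n})\le_{disp}\Lambda(X_{k:n})$. In particular, $Y_{k:n}\le_\star X_{k:n}$ if $F$ is log-logistic.
\end{enumerate}
\end{coro}
\textbf{Proof:} The r.v.'s $\Lambda(Y_i)-\log\alpha$ are standard logistic, so (i) restates (\ref{mix}). Their $k$th order statistic has a log-concave density, proportional to $e^{ks}(1+e^s)^{-n-1}$. Convolution preserves log-concavity, so Theorem~\ref{pivot} gives (ii). A r.v.\ $Z$ with a log-concave density satisfies $Z\le_{disp}Z+W$ for every independent $W$ \citep{lt}. This gives (iii), since $\Lambda(x)$ is an increasing affine function of $\log x$ when $F$ is log-logistic.\hfill$\Box$

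\section{Characterization of the PO model by the frailty representation}

In this section the samples are independent and the model is general. We call a family $\{\bar F_\theta:\theta\in\Theta\}$ of continuous survival functions, indexed by an open interval $\Theta$, a \emph{regular model} if
\begin{enumerate}[label=(\alph*)]
\item the interval $J=\{x:0<\bar F_\theta(x)<1\}$ does not depend on $\theta$;
\item for $x\in J$, $\bar F_\theta(x)$ is infinitely differentiable in $\theta$, and $\partial_\theta\bar F_\theta(x)$ is positive and continuous in $x$.
\end{enumerate}
It is a PO model if $\bar F_\theta(x)/F_\theta(x)$ is a function of $\theta$ times a function of $x$.

\begin{thm}\label{char}
Consider a regular model and fix $n\ge2$. Let $\mathcal R$ be the set of ranks $k$ for which $X_{k:n}$ has a frailty representation for all $\theta_1,\dots,\theta_n\in\Theta$. The model is a PO model, and hence $\mathcal R=\{1,\dots,n\}$, in each of the following cases:
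\begin{enumerate}[label=(\roman*)]
\item $\mathcal R$ contains two ranks;
\item $\mathcal R$ contains a rank $k$ with $1<k<n$ and $k\ne(n+1)/2$;
\item $\mathcal R$ contains $(n+1)/2$, and $\sup_\theta\bar F_\theta(x)=1$ for some $x\in J$.
\end{enumerate}
If the last condition in (iii) is dropped, the only other candidate is, up to reparametrization,
\begin{equation}\label{exc}
2\bar F_\theta(x)-1=\frac{\tau(x)+\theta}{\sqrt{1+2\theta\tau(x)+\theta^2}},\qquad\Theta\subset(-1,1),\quad\tau:J\to(-1,1).
\end{equation}
\end{thm}

The range condition in (iii) holds, for instance, in every regular model $\bar F_\theta(x)=\Phi(\theta-H(x))$, $\theta\in\mathbb R$, in which $\Phi$ is a distribution function.

The proof uses only nearly homogeneous samples, through the following lemma. Primes on functions of $(\theta,x)$ denote derivatives in $\theta$. Spans are spaces of functions of $x$, for fixed $\theta$.

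\begin{lem}\label{local}
Let $h(\theta_1,\dots,\theta_n;x)$ be smooth in the $\theta_i$ for each $x$, and put $G(\theta,x)=h(\theta\mathbf1;x)$. Suppose that for every parameter vector there is a r.v.\ $A$ with values in $[\min_i\theta_i,\max_i\theta_i]$ such that $h(\theta_1,\dots,\theta_n;\cdot)=E\,G(A,\cdot)$. Fix $\theta$ and $\mu\in\mathbb R^n$, and let $H_r(x)$ be the $r$th derivative of $h(\theta\mathbf1+\epsilon\mu;x)$ at $\epsilon=0$. Then
\[
H_r\in\spn\{G',\dots,G^{(r)}\}.
\]
If $H_1=0$, then $H_2=a_0G'+bG''$ for some real $a_0$ and some $b\ge0$.
\end{lem}
\textbf{Proof:} Write the frailty for $\theta\mathbf1+\epsilon\mu$ as $\theta+\epsilon V_\epsilon$, where $|V_\epsilon|\le\max_i|\mu_i|$. By Taylor's theorem, for each $x$,
\[
\sum_{j=1}^r\frac{\epsilon^j}{j!}H_j(x)=\sum_{j=1}^r\frac{\epsilon^j}{j!}E[V_\epsilon^j]\,G^{(j)}(\theta,x)+o(\epsilon^r).
\]
By induction on $r$, $H_r$ is a pointwise limit of elements of the stated span. A finite-dimensional space of functions is closed under pointwise limits, which gives the first claim. If $H_1=0$, let $\epsilon\to0$ along a sequence on which $E[V_\epsilon^2]$ converges to some $b\ge0$. Then $H_2-bG''$ is a pointwise limit of multiples of $G'$.\hfill$\Box$

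\medskip\noindent
\textbf{Proof of Theorem~\ref{char}:} Write $p=\bar F_\theta(x)$ and $q=1-p$. For each $\theta$, $p$ takes every value in $(0,1)$. For $k\in\mathcal R$ put
\[
w=\frac{p'}{pq},\qquad u=\frac{p''}{p'},\qquad\ell=(n-k)q-(k-1)p,\qquad v=p'\,\frac{B''(p)}{B'(p)}=\ell w.
\]
Since $w=(\log(p/q))'$, the model is a PO model exactly when $w$ does not depend on $x$. Direct differentiation gives
\begin{equation}\label{ode}
w'=w\big(u-(q-p)w\big),\qquad v'=uv-\frac{v^2+(k-1)(n-k)w^2}{n-1}.
\end{equation}
We shall use the following observation several times.
\begin{quote}
(O) There is no interval of values of $\theta$ on which $p'=c(\theta)\chi(p)$ for all $x$, where $\chi(p)$ is one of $p$, $q$, $\sqrt{pq}$.
\end{quote}
Indeed, let $\Psi$ be a primitive of $1/\chi$. For $\theta_1<\theta_2$ in such an interval, $\Psi(\bar F_{\theta_2})-\Psi(\bar F_{\theta_1})$ would be a positive constant. The interval $\Psi((0,1))$ would then be invariant under a nonzero translation. This is impossible, since it is not all of $\mathbb R$.

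\emph{Step 1: the second-order condition.} The probability $P(X_{k:n}>x)$ is a symmetric multi-affine polynomial in the $\bar F_{\theta_i}(x)$, equal to $B$ on the diagonal. On the diagonal, its mixed derivative in $r$ distinct variables is therefore $B^{(r)}(p)(n-r)!/n!$. Take $\sum\mu_i=0$ and $\sum\mu_i^2=n$ in Lemma~\ref{local}. Then $H_1=0$, and
\[
G'=B'(p)p'>0,\qquad G''=G'\,(u+v),\qquad H_2=G'\Big(u-\frac v{n-1}\Big).
\]
Hence $(1-b)u=a_0+(b+\frac1{n-1})v$ with $b\ge0$.

Let $\Theta_k$ be the open set of those $\theta$ for which $v$ is not constant in $x$. If $1<k<n$, then $v$ changes sign, so $\Theta_k=\Theta$. If $k$ is $1$ or $n$, then $v$ is a multiple of $p'/p$ or of $p'/q$, so $\Theta_k$ is dense by (O). On $\Theta_k$ we must have $b\ne1$, and so
\begin{equation}\label{second}
u=a(\theta)+\kappa(\theta)v,\qquad\kappa(\theta)\ne0.
\end{equation}
The functions $a$ and $\kappa$ are smooth, because locally Cramer's rule gives them from two fixed values of $x$. The same argument applies to the polynomial coefficients that we differentiate below.

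\emph{Step 2: if $1/w=c(\theta)+d(\theta)p$ on an open subset of $\Theta_k$, then $d=0$ there.} Differentiate this relation and use (\ref{ode}) and (\ref{second}). We get
\[
-a(c+dp)-\kappa\ell+q-p=c'+d'p+\frac{d\,p(1-p)}{c+dp}\qquad\text{for all }p\in(0,1).
\]
Where $d\ne0$, the polynomial $c+dp$ must therefore divide $p(1-p)$, so $c/d\in\{0,-1\}$. By continuity $c/d$ is constant on some interval. On that interval $p'=q/d$ or $p'=-p/d$, contrary to (O).

\emph{Step 3: case (i).} Let $\tilde k$ be a second rank in $\mathcal R$. On the dense open set $\Theta_k\cap\Theta_{\tilde k}$, the two versions of (\ref{second}) give
\[
(\kappa\ell-\tilde\kappa\tilde\ell)\,w=\tilde a-a.
\]
The affine functions $\ell$ and $\tilde\ell$ of $p$ are linearly independent, $\kappa\ne0$ and $w>0$. So $\tilde a\ne a$, and $1/w$ is affine in $p$. By Step 2, $w$ is free of $x$ on this dense set, and by continuity on all of $\Theta$.

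\emph{Step 4: the third-order condition.} From now on $1<k<n$. As $n\ge3$, we can take $\sum\mu_i=0$ and $\sum\mu_i^3=n$. Then $\sum_{i\ne j}\mu_i^2\mu_j=-n$, and the sum of $\mu_i\mu_j\mu_l$ over ordered triples of distinct indices is $2n$. With $\eta=2/((n-1)(n-2))$, this gives
\[
H_3=B'(p)p'''-\frac{3B''(p)p'p''}{n-1}+\eta B'''(p)p'^3
=G'\Big[u'+u^2-\frac{3uv}{n-1}+\eta(v'-uv+v^2)\Big].
\]
Put $\zeta=v'+(1+\kappa)v^2$ and compute modulo $\spn\{1,v\}$. By (\ref{second}), $u'\equiv\kappa v'$, $u^2\equiv\kappa^2v^2$ and $uv\equiv\kappa v^2$. Thus
\[
\frac{G''}{G'}\equiv0,\qquad\frac{G'''}{G'}\equiv(1+\kappa)\zeta,\qquad
\frac{H_3}{G'}\equiv(\kappa+\eta)\zeta-\kappa\Big(1+\frac3{n-1}+2\eta\Big)v^2.
\]
Since $\kappa\ne0$, Lemma~\ref{local} gives $v^2\in\spn\{1,v,\zeta\}$. The values of $v$ fill an interval, so the powers of $v$ are linearly independent. Hence $\zeta\in\spn\{1,v,v^2\}$. Together with (\ref{ode}), this shows that
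\begin{equation}\label{third}
v'\text{ and }w^2\text{ are polynomials in }v\text{ of degree at most two},
\end{equation}
with coefficients that are smooth in $\theta$.

\emph{Step 5: case (ii).} Differentiating the expression for $w^2$ in (\ref{third}) shows that $ww'$ is a polynomial in $v$. On the other hand, $(n-1)(q-p)=2\ell+2k-n-1$, so (\ref{ode}) gives
\[
ww'=w^2\Big(u-\frac{2v}{n-1}\Big)-\frac{2k-n-1}{n-1}\,w^3.
\]
As $2k\ne n+1$, $w^3$ is a polynomial in $v$. So $w=w^3/w^2$ is a rational function of $v$ whose square is a polynomial of degree at most two. It follows that $w=d_0+d_1v$, that is, $w(1-d_1\ell)=d_0$. Here $d_0\ne0$, because $w>0$ and $\ell$ is not constant. Thus $1/w$ is affine in $p$, and Step 2 applies.

\emph{Step 6: the median.} Let $2k=n+1$. Replace $\theta$ by a primitive of $\exp(\int a)$. This preserves the hypotheses and makes $a=0$. Put $y=(q-p)w=2v/(n-1)$. Then (\ref{ode})--(\ref{third}) read
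\[
u=\lambda y,\quad w'=(\lambda-1)wy,\quad y'=(\lambda-\tfrac12)y^2-\tfrac12w^2,\quad w^2=Q_0+Q_1y+Q_2y^2,
\]
where $\lambda\ne0$ and the $Q_i$ are smooth functions of $\theta$. Taking $p=1/2$ shows that $Q_0>0$. Differentiate the last relation and compare the coefficients of $y^3,y^2,y,1$:
\begin{align}
Q_2(Q_2-1)&=0,&Q_2'&=Q_1\big(\lambda-\tfrac32+\tfrac32Q_2\big),\label{c1}\\
Q_1'&=2(\lambda-1)Q_0+\tfrac12Q_1^2+Q_0Q_2,&Q_0'&=\tfrac12Q_0Q_1.\label{c2}
\end{align}
By continuity, $Q_2$ is identically $0$ or identically $1$. If $Q_2=1$, then (\ref{c1}) gives $Q_1=0$. Hence $4pq\,w^2=w^2-y^2=Q_0$, so $p'=\frac12\sqrt{Q_0\,pq}$, contrary to (O). Therefore $Q_2=0$.

By (\ref{c1}), $\lambda=3/2$ wherever $Q_1\ne0$. By (\ref{c2}), $\lambda=1$ on the interior of $\{Q_1=0\}$. The union of these two sets is dense, so $\lambda$ is identically $1$ or identically $3/2$. If $\lambda=1$, then $Q_1=0$ and $w^2=Q_0$, and the model is a PO model.

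Let $\lambda=3/2$. Then (\ref{c2}) gives $(1/Q_0)''=-1/2$. After an increasing affine change of parameter, we have $\Theta\subset(-1,1)$, $Q_0=4/(1-\theta^2)$ and $Q_1=\theta Q_0$. That is,
\begin{equation}\label{conic}
(1-\theta^2)w^2=4(1+\theta y).
\end{equation}
Put $z=(p-q)/(2\sqrt{pq})$. Then $z'=\frac14(pq)^{-3/2}p'$, and so $z''/z'=u-\frac32y=0$. Thus $z=z_0(x)+\theta z_1(x)$ with $z_1>0$. Also $w^2=4z'^2/(1+z^2)$ and $y=-2zz'/(1+z^2)$, so (\ref{conic}) becomes $z_1^2=1+z_0^2$. With $\tau=z_0/z_1$, the identity $p-q=z/\sqrt{1+z^2}$ is now (\ref{exc}). In this model $z$ is bounded in $\theta$ for each $x$, so $\sup_\theta\bar F_\theta(x)<1$. This proves (iii) and the last assertion.\hfill$\Box$

\medskip
The following counterexample shows that one extreme alone does not characterize the PO model.

\begin{counterexample}\normalfont
The proportional hazard rate model $\bar F_\theta=\bar F^{1/\theta}$, $\theta>0$, is regular and is not a PO model. Its minimum has a frailty representation, with $A$ equal to the harmonic mean of the $\theta_i$. By Theorem~\ref{char}(i), $\mathcal R=\{1\}$ for every $n\ge2$. In the same way, $\mathcal R=\{n\}$ for the model $F_\theta=F^\theta$.
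\end{counterexample}

\section{The frailty representation of extremes of dependent samples following the PO model}

We return to PO marginals and allow an Archimedean survival copula. We assume that the generator $\varphi$ is completely monotone, with $\varphi(0+)=1$ and $\varphi(\infty)=0$, so that it defines a copula for every $n$. The following theorem settles the case of the minimum. The second family in it is (4.2.12) of \citet{nel}.

\begin{thm}\label{arch}
The minimum of $X\sim PO(\bar F,\bal,\varphi)$ has a frailty representation for all $n\ge2$ and all $\bal$ if and only if
\[
\varphi(t)=e^{-ct}\qquad\text{or}\qquad\varphi(t)=\frac1{1+ct^\gamma},
\]
for some $c>0$ and $0<\gamma\le1$.
\end{thm}
\textbf{Proof:} The first generator gives independence, so Theorem~\ref{rep} applies. For the second,
\begin{equation}\label{min12}
P(X_{1:n}>x)=\bar F_M(x),\qquad M=\Big(\sum_i\alpha_i^{-1/\gamma}\Big)^{-\gamma}.
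\end{equation}
Hence the power mean $n^\gamma M$ is a constant frailty.

For the converse, put $S=\log((1-\varphi)/\varphi)$ and $g=\varphi''/\varphi'$. Then $S$ maps $(0,\infty)$ onto $\mathbb R$, and
\begin{equation}\label{S}
S'=-\frac{\varphi'}{\varphi(1-\varphi)}>0,\qquad\frac{S''}{S'}=g+(1-2\varphi)S'.
\end{equation}
It suffices to show that either $g$ is constant or $e^{S(t)}=ct^\gamma$ with $\gamma>0$. In the second case, convexity of $\varphi$ forces $\gamma\le1$.

Let $\psi=S^{-1}$, $\Lambda=\log(F/\bar F)$ and $\theta_i=-\log\alpha_i$. Then
\[
P(X_{1:n}>x)=\varphi\Big(\sum_i\psi(\Lambda(x)+\theta_i)\Big).
\]
Apply Lemma~\ref{local} at $\theta=0$, with $\sum\mu_i=0$ and $\sum\mu_i^2=n$. Write $t=\psi(\Lambda(x))$, which ranges over $(0,\infty)$. With $\psi'$ and $\psi''$ evaluated at $\Lambda(x)$, we have $H_1=0$ and
\[
G'=n\varphi'(nt)\psi',\qquad H_2=n\varphi'(nt)\psi'',\qquad G''=H_2+n^2\varphi''(nt)\psi'^2.
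\]
Since $\psi'=1/S'(t)$ and $\psi''/\psi'^2=-S''(t)/S'(t)$, there are constants $a_n$, $b_n$ such that
\begin{equation}\label{fe}
(b_n-1)\frac{S''(t)}{S'(t)}=a_nS'(t)+nb_n\,g(nt),\qquad t>0.
\end{equation}

If $b_n=0$ for some $n$, then $1/S'(t)=a_nt+d$ for a constant $d$. As $S(0+)=-\infty$, we have $d=0$, and so $e^{S(t)}=ct^\gamma$.

Now let $b_n\ne0$ for all $n$. By (\ref{fe}), the space $V$ spanned by the functions $g(n\,\cdot)$, $n\ge2$, lies in $V_0=\spn\{S',S''/S'\}$. It is nonzero because $\varphi$ is not affine. Dilation by a positive integer maps $V$ injectively into itself, and hence onto itself. So $V$ is invariant under rational dilations and, by pointwise limits, under all dilations. In particular $g\in V\subset V_0$. Then (\ref{S}) shows that $\varphi S'\in V_0$, whence
\[
V_0=\spn\{(1-\varphi)S',\ \varphi S'\}=\spn\{\varphi'/\varphi,\ \varphi'/(1-\varphi)\}.
\]
The space $V$ is also invariant under $t\,d/dt$, so it is the solution space of an Euler differential equation of order one or two.

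Suppose $\dim V=2$. Then $V=V_0$ has one of the bases
\[
\{t^\lambda,t^{\lambda+\gamma}\}\ \ (\gamma>0),\qquad\{t^\lambda,t^\lambda\log t\},\qquad\{t^\lambda\cos(\omega\log t),t^\lambda\sin(\omega\log t)\}.
\]
It contains the linearly independent positive functions $(1-\varphi)S'$ and $\varphi S'$, which is possible only in the first case. Their ratio $e^S$ therefore equals $(d_1+d_2t^\gamma)/(d_3+d_4t^\gamma)$ with all $d_i\ge0$. Its limits at $0$ and $\infty$ force $d_1=d_4=0$.

Suppose $\dim V=1$. Then, for some constants with $d_0\ne0$,
\[
g(t)=d_0t^\lambda=d_1\frac{\varphi'(t)}{\varphi(t)}+d_2\frac{\varphi'(t)}{1-\varphi(t)}.
\]
If $\lambda=-1$, then $-\varphi'$ is a multiple of a power of $t$. If $\lambda<-1$, then $-\varphi'$ has a positive limit at $\infty$. Both contradict $\int_0^\infty(-\varphi')=1$. So $\lambda>-1$, $g$ is integrable at $0$, and $\varphi'(0+)$ is finite and nonzero. The function $\varphi'/(1-\varphi)$ is not integrable at $0$, so $d_2=0$. Then $g(0+)$ is finite and nonzero. Hence $\lambda=0$ and $g$ is constant.\hfill$\Box$

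\medskip
The next counterexample shows that the second family fails for the maximum.

\begin{counterexample}\label{cmax}\normalfont
Let $\varphi(t)=1/(1+ct^\gamma)$, $n=2$ and $\bal=(1,2^{-\gamma/2})$. For real $z$ with $|z|<1$, (\ref{min12}) gives
\[
E\,e^{z\Lambda(X_{2:2})}=(\alpha_1^z+\alpha_2^z-M^z)\,\Gamma(1+z)\Gamma(1-z).
\]
A frailty representation of $X_{2:2}$ would therefore imply
\[
\alpha_1^z+\alpha_2^z-M^z=(2-2^{-\gamma z})\,E\,A^z.
\]
Both sides are entire, so this would hold for all complex $z$. At $z=-(1+2\pi i/\log2)/\gamma$ the right side vanishes. The left side does not, because there $\alpha_1^z+\alpha_2^z=1-\sqrt2$ while $|M^z|=1+\sqrt2$.
\end{counterexample}

Theorems~\ref{rep} and~\ref{arch} and Counterexample~\ref{cmax} give the following corollary.

\begin{coro}
For a completely monotone generator $\varphi$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
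\item both extremes of $X\sim PO(\bar F,\bal,\varphi)$ have frailty representations for all $n$ and $\bal$;
\item all its order statistics have frailty representations for all $n$ and $\bal$;
\item $\varphi$ generates the independence copula.
\end{enumerate}
\end{coro}

\section{Examples}

The first example illustrates Theorem~\ref{rep} for three components.

\begin{example}\normalfont
Let $\bal=(1,2,4)$. For the maximum, $A_3\eqd L$ is triangular on $[1,4]$ with mode $2$. For the median, $(c_1,c_2,c_3)=(3,5,6)$, and (\ref{law}) shows that $A_2$ has the density
\[
f(a)=1-\frac1{a^2}\quad(1\le a\le2),\qquad f(a)=\frac4{a^2}-\frac14\quad(2\le a\le4).
\]
At a median of the baseline, the components survive with probabilities $1/2$, $2/3$ and $4/5$. At least two of them survive with probability $11/15$. The right side of (\ref{mix}) gives the same value:
\[
\int_1^4\frac{a^2(a+3)}{(1+a)^3}f(a)\,da=\frac13+\frac25=\frac{11}{15}.
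\]
\end{example}

The second example treats a sample with one outlier, at every rank.

\begin{example}\label{ex2}\normalfont
Let $n\ge2$ and $\bal=(1,\dots,1,\beta)$ with $\beta>1$. Then $L=1+(\beta-1)D_n$, where $D_n$ has the beta law with parameters $1$ and $n-1$. Formula (\ref{law}) gives
\[
P(A_k>a)=\frac1{a^{n-k}}\Big(\frac{\beta-a}{\beta-1}\Big)^{n-1},\qquad1\le a\le\beta.
\]
Let $k<n$ and $\beta\to\infty$. The outlier leaves the sample, and $\log A_k$ tends in law to $\xi/(n-k)$, with $\xi$ standard exponential. For independent standard logistic $Z_i$, Corollary~\ref{cor}(i) becomes $Z_{k:n-1}\eqd Z_{k:n}+\xi/(n-k)$. This is Lemma 8(i) of \citet{hulin}.
\end{example}

\section{Conclusion}

At any single rank, heterogeneity in an independent PO sample is exactly equivalent to a shared frailty with an explicit law. Among regular models, this property characterizes the PO model under the rank conditions of Theorem~\ref{char}. Among completely monotone Archimedean generators, requiring it for both extremes and all sample sizes characterizes independence. We have not decided whether the median in the exceptional model (\ref{exc}) always has a frailty representation. Generators that are used in only one fixed dimension also remain to be classified.

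\end{document}
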